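# Causal Consistent Diffusion Models: What a Consistent Denoiser Has to See

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser is *consistent* if its prediction is the mean of the samples that it goes on to generate. Daras, Dagan, Dimakis and Daskalakis showed that a consistent denoiser with a conservative score is a posterior mean, so in general each of its outputs depends on every input. We ask which of these dependencies consistency needs by itself. We show that it excludes locality: pixels with disjoint receptive fields come out uncorrelated. Yet it permits causality. Every finitely supported distribution, and every smooth positive density on a cube, is generated exactly by a consistent denoiser whose $k$-th output reads only the first $k$ inputs, with all coordinates at the same noise level. Conversely, any dependency pattern that achieves this for all finitely supported data contains a causal one.

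## 1 Introduction

Diffusion models turn noise into data by repeatedly calling a denoiser $h(x,t)$, which predicts a clean sample $x_0$ from a noisy sample $x_t=x$. Daras et al. (2023) proposed training $h$ to be *consistent*, meaning that
$$h(x,t)=\mathbb E_h[x_0\mid x_t=x],$$
where $x_0$ is produced by the sampler that uses $h$. They proved that if the score of a consistent $h$ is also conservative, then $h$ is the optimal denoiser of some distribution. Their training objective enforces consistency but not conservativeness.

**The Architecture Challenge:** Networks restrict which inputs an output can read. Convolutional networks have bounded receptive fields, and causal transformers cannot look ahead. Neither can represent a typical optimal denoiser. For a causal network the conflict is immediate: its Jacobian is triangular, a conservative field has a symmetric Jacobian, and a denoiser with a diagonal Jacobian generates independent coordinates. However, a denoiser could be consistent and produce perfect samples without being optimal.

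**Question 1.** *Which inputs must each output of a denoiser be allowed to read, if the denoiser is to be consistent and to generate the data?*

**Our Approach:** We call the pattern of allowed dependencies a *mask*. Our lower bounds use the fact that a consistent prediction is a martingale, so it can move only in response to noise that it reads directly. Our main result goes the other way and constructs consistent causal denoisers. We start from a sampler that cheats by knowing the clean values of the earlier coordinates, and project it in relative entropy onto samplers that do not cheat and have the right output law. The projection has a martingale drift. The work is to bound its cost uniformly as the noise vanishes.

**Theorem 1.1 (informal).** *A mask can serve all finitely supported distributions on $\mathbb R^d$ exactly under the following conditions.*

| Requirement | Condition on the mask |
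|---|---|
| Exact samples | Some coordinate reaches all others along paths |
| Consistent, arbitrarily accurate samples | Some coordinate is read by all others |
| Consistent, exact samples | The mask contains a causal mask |
| Consistent, conservative, exact samples | The mask is full |

**Summary of Contributions:**

1. We construct causal, consistent, exact denoisers for finitely supported data and for smooth positive densities on a cube.
2. We prove the four equivalences above.
3. We bound the long-range correlations of any local denoiser by its inconsistency. We also show that a consistent single-channel convolutional denoiser with a small receptive field generates i.i.d. pixels.

## 2 Background

**The sampler.** Let $\sigma_t$ be a smooth increasing noise schedule with $\sigma_0=0$, and let $g(t)^2=d\sigma_t^2/dt$. One draws $x_1\sim\mathcal N(0,\sigma_1^2I_d)$ and solves, backwards in time,
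$$dx_t=-g(t)^2\,\frac{h(x_t,t)-x_t}{\sigma_t^2}\,dt+g(t)\,d\overline B_t .$$

**A change of variables.** We use the coordinates of stochastic localization (Eldan, 2013; Montanari, 2023). Put $\tau=\sigma_t^{-2}$, $\tau_0=\sigma_1^{-2}$, $Y_\tau=\tau x_t$ and $m(y,\tau)=h(y/\tau,t)$. The sampler becomes
$$Y_\tau=W_\tau+\int_{\tau_0}^\tau m(Y_r,r)\,dr,\qquad \tau\ge\tau_0, \tag{1}$$
where $W$ is a standard Brownian motion with $W_0=0$.

Throughout, a *denoiser* is a bounded function $m\in C^{2,1}(\mathbb R^d\times[\tau_0,\infty);\mathbb R^d)$, so (1) has a unique strong solution. The denoiser *generates* $\mu$ if the output $X=x_0=\lim_{\tau\to\infty}Y_\tau/\tau$ exists almost surely and has law $\mu$. Since (1) starts from pure Gaussian noise, this allows no initialization error.

## 3 Theory

We work with two properties.

**Property 1 (Consistency).** For every $(y,\tau)$, the sampler started at $Y_\tau=y$ has an output $X$, and $\mathbb EX=m(y,\tau)$.

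**Property 2 (Mask).** A mask is a family of sets $N(i)\subseteq\{1,\dots,d\}$ with $i\in N(i)$. A denoiser *has mask* $N$ if each $m_i$ depends only on $\tau$ and $(y_j)_{j\in N(i)}$. It is *causal* if it has the mask $N(i)=\{1,\dots,i\}$.

The next lemma restates the martingale criterion of Daras et al. (2023). Write $J_m$ for the Jacobian, and define the *residual*
$$\mathcal R=\partial_\tau m+J_m\,m+\tfrac12\Delta m .$$
This is the Itô drift of $m(Y_\tau,\tau)$, the quantity that their loss penalizes over short time windows.

**Lemma 3.1.** *A denoiser is consistent if and only if $\mathcal R=0$. In that case $m(Y_\tau,\tau)$ is a bounded martingale that converges to $X$.*

Our main result is the following.

**Theorem 3.2.** *Suppose that either*

- *(a) $\mu$ has finite support, or*
- *(b) $\mu$ is supported on $[0,1]^d$, with a density that is the restriction of a positive $C^2$ function on $\mathbb R^d$.*

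*Then some smooth, causal, consistent denoiser generates $\mu$. Its sampler satisfies $\mathbb E\|x_t-x_0\|^2\le C\sigma_t^2$, where $C$ depends on $\mu$ and $\sigma_1$.*

*Proof overview.* We add one coordinate at a time. Given the earlier coordinates, consistency of the new one is a scalar Burgers equation. We solve it up to a finite horizon $T$ and tune its terminal condition so that the output law is nearly correct.

Parabolic estimates give a limit as $T\to\infty$, but this is not enough. The finite-horizon models might postpone their decisions until times near $T$, and the limit would then generate the wrong law. We exclude this by keeping the models within bounded relative entropy of an ordinary diffusion that knows the earlier clean coordinates. Section 4 describes the construction, and Appendix A gives the proof. ∎

To state the classification, draw an arrow $j\to i$ when $j\in N(i)$. A *root* is a coordinate from which all others can be reached along arrows. A *hub* is a coordinate that lies in every $N(i)$. A mask *contains a causal mask* if, after relabeling, $\{1,\dots,i\}\subseteq N(i)$ for all $i$.

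**Theorem 3.3.** *Fix a mask $N$. Every finitely supported distribution on $\mathbb R^d$ is*

1. *generated by a denoiser with mask $N$ if and only if $N$ has a root;*
2. *a 2-Wasserstein limit of laws generated by consistent denoisers with mask $N$ if and only if $N$ has a hub;*
3. *generated by a consistent denoiser with mask $N$ if and only if $N$ contains a causal mask;*
4. *generated by a consistent denoiser with mask $N$ and a conservative score if and only if $N(i)=\{1,\dots,d\}$ for all $i$.*

Thus a nearest-neighbor mask suffices for exact sampling, while exact consistent sampling needs at least $d(d-1)/2$ off-diagonal entries. The obstruction to locality persists under approximate consistency.

**Theorem 3.4.**

1. *Let a denoiser with mask $N$ have output $X$. Put $s_i^2=\operatorname{Var}X_i$ and $\varepsilon_i=\int_{\tau_0}^\infty\|\mathcal R_i(Y_\tau,\tau)\|_{L^2}\,d\tau$. If $N(i)\cap N(j)=\emptyset$ and $\varepsilon_i,\varepsilon_j<\infty$, then*
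$$|\operatorname{Cov}(X_i,X_j)|\le\varepsilon_is_j+\varepsilon_js_i+\varepsilon_i\varepsilon_j .$$
2. *Index the coordinates by $(\mathbb Z/n\mathbb Z)^2$. Suppose that a consistent denoiser commutes with cyclic shifts, and that $m_i$ reads only pixels within $\ell_\infty$-distance $r<n/4$ of $i$. Then $m_i$ reads only pixel $i$, and the generated pixels are i.i.d.*

Lemma 3.1 and these two theorems are proved in Appendix B.

## 4 Method

We describe step $k$ of the construction. Let $\mu$ be supported in $[-R,R]^d$. Let $\mu_k$ be the law of its first $k$ coordinates, and let $\kappa(da\mid\xi)$ be the conditional law of the $k$-th coordinate given the earlier ones.

Suppose that $b=(m_1,\dots,m_{k-1})$ has been built. Let $Z$ be its sampler, $\Xi\sim\mu_{k-1}$ its output, and $\mathcal L=b\cdot\nabla_z+\frac12\Delta_z$ its generator. For $k=1$ these objects are absent. In this section and in Appendix A, $y$, $Y$ and $W$ refer to the $k$-th coordinate only, so $W$ is independent of $Z$. By Lemma 3.1, the new coordinate $u=m_k$ must solve
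$$(\partial_\tau+\mathcal L+\tfrac12\partial_y^2)u+u\,\partial_yu=0. \tag{2}$$

**Finite-horizon models.** Fix $T\ge\tau_0+1$. For $\theta\in C([-R,R]^k)$, set
$$\psi_\theta(\xi,y)=\log\int e^{ay-Ta^2/2-\theta(\xi,a)}\,\kappa(da\mid\xi).$$
Let $\pi_\theta(da\mid\xi,y)$ be the probability measure obtained by normalizing the integrand. Its mean is $\partial_y\psi_\theta$. Let $u_\theta$ solve (2) on $[\tau_0,T]$ with
$$u_\theta(z,y,T)=\mathbb E[\partial_y\psi_\theta(\Xi,y)\mid Z_T=z]. \tag{3}$$

We compare two laws of the triple $(Z,(Y_\tau)_{0\le\tau\le T},A)$. In both, $Z$ is the entire path of the earlier coordinates.

- Under $P_\theta$, the process $Y$ has drift $0$ before $\tau_0$ and drift $u_\theta(Z_\tau,Y_\tau,\tau)$ afterwards. Then $A\sim\pi_\theta(\cdot\mid\Xi,Y_T)$. We write $\nu_\theta$ for the law of $(\Xi,A)$.
- Under $Q$, we first draw $A\sim\kappa(\cdot\mid\Xi)$ and then set $Y_\tau=\tau A+W_\tau$. This is the sampler that cheats.

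**The objective.** Let $U$ be uniform on $[0,1]$ and independent of $(Z,W)$. A *control* is a bounded process $\alpha$, progressively measurable for the filtration generated by $Z$, $W$ and $U$. Put $Y^\alpha_\tau=W_\tau+\int_{\tau_0}^\tau\alpha_r\,dr$ and $\langle\theta,\nu\rangle=\int\theta\,d\nu$. Define
$$V(\theta)=\sup_\alpha\mathbb E\Big[\psi_\theta(\Xi,Y_T^\alpha)-\tfrac12\int_{\tau_0}^T\alpha_\tau^2\,d\tau\Big],\qquad D(\theta)=V(\theta)+\langle\theta,\mu_k\rangle .$$
Every $\theta$ gives a solution of (2). We will see that the derivative of $D$ is $\mu_k-\nu_\theta$, so minimizing $D$ corrects the output law without giving up consistency.

## 5 Examples

**Score matching does not find these denoisers.** Let $X_1=X_2=\pm1$ with equal probabilities. Among causal functions, denoising score matching selects $(\tanh y_1,\tanh s)$, where $s=y_1+y_2$. Its residual is $\mathcal R_2=\operatorname{sech}^2(s)(\tanh y_1-\tanh s)$, which is nonzero.

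**Two constant images.** Let $\mu$ be uniform on $\pm(1,\dots,1)$. A nearest-neighbor denoiser generates $\mu$ exactly, by Theorem 3.3(1). By Theorem 3.4(1), every such denoiser has $\max(\varepsilon_i,\varepsilon_j)\ge\sqrt2-1$ for each pair of pixels with disjoint receptive fields.

**Perfect samples do not imply a true score.** If the coordinates of $\mu$ are dependent, the denoiser of Theorem 3.2 has a triangular Jacobian that is not always diagonal. It is therefore not the optimal denoiser of any distribution. So the characterization of Daras et al. (2023) needs conservativeness even for models whose samples are exact.

## 6 Related Work

Daras et al. (2023) introduced consistency and its martingale and PDE forms. Lai et al. (2023) regularize with the related score Fokker–Planck equation. Sarkar (2026) studies the vector Burgers equation for scores and shows that it preserves curl-freeness. We use its rotational solutions.

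Several works study what a denoiser must read. Weilbach et al. (2023) argue that for a connected graphical model each output of the optimal denoiser should depend on every input. Montanari (2023) shows experimentally that a shallow convolutional denoiser misses global correlations, and Kamb and Ganguli (2025) describe the optimal local denoiser. Hu et al. (2025) relate local denoising to conditional mutual information along the true noising path. These works concern the true score or its local approximations. Theorems 3.3 and 3.4 cover all denoisers with a given mask, whatever their intermediate marginals.

Causal diffusion models such as Diffusion Forcing (Chen et al., 2024) give different positions different noise levels, so earlier positions can be denoised first. We allow only one noise level.

Theorem 3.2 is an analogue, for consistent samplers, of the triangular transport of Rosenblatt (1952) and Knothe (1957). Two ideas in its proof are classical: entropy-minimizing drifts are martingales (Föllmer, 1986; Lehec, 2013), and terminal-law constraints can be handled by duality (Mikami and Thieullen, 2006). The closest formulation is that of Wu and Li (2026), who pose a Schrödinger bridge in which each control is adapted to the histories of its coordinate and its parents. Our finite-horizon problem is of this kind. We need in addition a martingale drift that depends only on the current state, and estimates that survive at zero noise. This includes atomic targets, where the Brownian bridge problem has infinite cost.

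## 7 Conclusions and Future Work

Consistency is incompatible with local generation of long-range correlations, but it is compatible with causality. For finitely supported data, causal masks are exactly the minimal masks that allow consistent and exact generation.

There are several limitations. We do not know whether Theorem 3.2 holds for every distribution of bounded support. We do not prove uniqueness or control the constants as $d$ grows. Necessity in Theorem 3.3(3) uses data with hard constraints, and part 2 shows that a hub suffices once small errors are allowed. Finally, our results concern existence in continuous time, and leave discretization and training open.

## A Proof of Theorem 3.2

Section A.1 collects tools, and Section A.2 derives the theorem from three lemmas. The remaining sections prove the lemmas. Constants $C,c,K$ may depend on $\mu$, $\tau_0$ and the earlier steps, but never on $T$, $\theta$ or $\tau$.

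### A.1 Preliminaries

**Parabolic equations.** Write $C_b^\infty$ for bounded functions with bounded derivatives of all orders, and let $b\in C_b^\infty$. We use the following standard facts (Ladyzhenskaya et al., 1968, Chapters IV–V).

- For terminal data in $C_b^\infty$, equation (2) has a $C_b^\infty$ solution on $[\tau_0,T]$, whose supremum norm is at most that of the data.
- On $[\tau_0,T-1]$, each derivative of this solution is bounded in terms of its order, $b$ and $\sup|u|$ alone.
- For bounded Borel $f$, the function $\mathbb E[f(\Xi)\mid Z_\tau=z]$ is a smooth solution of $(\partial_\tau+\mathcal L)v=0$. Each of its derivatives is bounded by a constant times $\sup|f|$.

The functions $\partial_y^j\psi_\theta$, $j\ge1$, are cumulants of a law on $[-R,R]$, so they are bounded. Hence the data (3) lie in $C_b^\infty$, the solution $u_\theta$ exists, and $|u_\theta|\le R$.

**Entropy and Fisher information.** We use Gibbs' inequality,
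$$\mathbb E_Pf\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f. \tag{4}$$
Write $I(q)=\int|\nabla q|^2/q$. We also use a theorem of Föllmer (1986). *Suppose $dx_r=\beta_r\,dr+dB_r$ on a bounded time interval, with a nondegenerate Gaussian initial law and $\mathbb E\int|\beta_r|^2dr<\infty$. Then $\int I(\operatorname{law}x_r)\,dr<\infty$.*

**The conditional laws.** We extend $\kappa(\cdot\mid w)$ to all $w\in\mathbb R^{k-1}$. We write $F(\cdot\mid w)$ for its distribution function and $F^{-1}(\cdot\mid w)$ for its quantile function.

In case (a), use the atom of $\mu_{k-1}$ nearest to $w$, with a fixed rule for ties. In case (b), compose the formula for the conditional density with a $C_b^\infty$ map of $w$ that is the identity on the cube. Then $\kappa(a\mid w)$, for $a\in[0,1]$, is bounded above and away from zero, and its derivatives up to order two are bounded.

In both cases,
$$|F^{-1}(U\mid\Xi)-F^{-1}(U\mid w)|\le C|\Xi-w|\quad\text{for all }w. \tag{5}$$
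In case (a), the left side is bounded and vanishes when $w$ is close to $\Xi$. In case (b), the bound follows from $|\nabla_wF|\le C\kappa$.

### A.2 Main proof

The induction hypothesis is that $b\in C_b^\infty$ is causal and consistent, that $|b_i|\le R$, that $\Xi\sim\mu_{k-1}$, and that
$$\mathbb E|Z_\tau/\tau-\Xi|^2\le C/\tau. \tag{6}$$
According to the case, we also assume
$$\text{(a)}\ \int_{\tau_0}^\infty\mathbb E|b(Z_\tau,\tau)-\Xi|^2d\tau<\infty,\qquad \text{(b)}\ \int_{\tau_0}^\infty\mathbb E|b(Z_\tau,\tau)-Z_\tau/\tau|^2d\tau<\infty. \tag{7}$$
The hypothesis is empty for $k=1$.

**Lemma A.1.** *For all $\theta,\theta'$,*
$$\mathrm{KL}(P_\theta\|Q)=-V(\theta)-\langle\theta,\nu_\theta\rangle=\mathbb E_{P_\theta}\Big[\tfrac12\int_{\tau_0}^Tu_\theta^2\,d\tau-\theta(\Xi,A)-\psi_\theta(\Xi,Y_T)\Big], \tag{8}$$
$$\mathrm{KL}(P_\theta\|P_{\theta'})=V(\theta')-V(\theta)+\langle\theta'-\theta,\nu_\theta\rangle. \tag{9}$$

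**Lemma A.2.** *There is a constant $K$ such that $D(\theta)\ge-K$ for all $\theta$ and $T$.*

**Choosing $\theta$.** The right side of (9) is nonnegative in both orders, so $|V(\theta)-V(\theta')|\le\|\theta-\theta'\|_\infty$. Thus (9) is at most $2\|\theta-\theta'\|_\infty$. By Pinsker's inequality, $\theta\mapsto\nu_\theta$ is continuous in total variation.

Let $\mathcal B$ be the compact convex set of 1-Lipschitz functions on $[-R,R]^k$ that are bounded by 1. Write $d_{BL}$ for the bounded-Lipschitz distance. Let $\theta$ minimize $D$ over $T\mathcal B$. For $\theta'\in T\mathcal B$, put $\theta_\epsilon=\theta+\epsilon(\theta'-\theta)$. Since $\mathrm{KL}(P_{\theta_\epsilon}\|P_\theta)\ge0$,
$$0\le D(\theta_\epsilon)-D(\theta)\le\epsilon\,\langle\theta'-\theta,\ \mu_k-\nu_{\theta_\epsilon}\rangle .$$
Divide by $\epsilon$, let $\epsilon\downarrow0$, and optimize over $\theta'$. This gives $\langle\theta,\nu_\theta-\mu_k\rangle=T\,d_{BL}(\nu_\theta,\mu_k)$. By (8) and Lemma A.2,
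$$\mathrm{KL}(P_\theta\|Q)+T\,d_{BL}(\nu_\theta,\mu_k)=-D(\theta)\le K. \tag{10}$$

Write $u^T$ and $Y^T$ for the solution and process given by this $\theta$. Under $Q$ we have $Y_\tau-\tau A\sim\mathcal N(0,\tau)$. Applying (4) to $(Y_\tau-\tau A)^2/(4\tau)$ gives
$$\mathbb E(Y^T_\tau/\tau-A)^2\le(4K+2)/\tau,\qquad\tau_0\le\tau\le T. \tag{11}$$

**Removing the horizon.** By the derivative bounds, a subsequence of $u^T$ converges locally uniformly, with all derivatives, to a $C_b^\infty$ solution $u$ of (2) on $[\tau_0,\infty)$. We have $|u|\le R$, and $(b,u)$ is causal and consistent.

Let $Y$ and $X_k$ be the last coordinates of its sampler and output. Drive all processes by the same $(Z,W)$. Grönwall's inequality gives $Y^T\to Y$ almost surely, uniformly on bounded intervals. By (10) and (11),
$$d_{BL}\big(\operatorname{law}(\Xi,Y^T_\tau/\tau),\ \mu_k\big)\le\sqrt{(4K+2)/\tau}+K/T .$$
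Letting $T\to\infty$ and then $\tau\to\infty$ shows that $(\Xi,X_k)\sim\mu_k$.

Also by (11), $\|Y^T_\tau/\tau-Y^T_r/r\|_{L^2}\le\sqrt{4K+2}\,(\tau^{-1/2}+r^{-1/2})$. Let $T\to\infty$ and then $r\to\infty$. Fatou's lemma gives (6) for the new coordinate.

**Lemma A.3.** *The denoiser $(b,u)$ satisfies (7).*

This completes the induction. After step $d$, inequality (6) reads $\mathbb E\|x_t-x_0\|^2\le C\sigma_t^2$. ∎

### A.3 Proof of Lemma A.1

Let $\phi$ be the Feynman–Kac solution of the linear problem
$$(\partial_\tau+\mathcal L+\tfrac12\partial_y^2)\phi=-\tfrac12u_\theta^2,\qquad\phi(z,y,T)=\mathbb E[\psi_\theta(\Xi,y)\mid Z_T=z]. \tag{12}$$
It is smooth, and it and its derivatives grow at most linearly in $y$, uniformly in $z$. The functions $\partial_y\phi$ and $u_\theta$ solve the same linear problem, with source $-u_\theta\partial_yu_\theta$ and terminal data (3). Hence $\partial_y\phi=u_\theta$.

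For any control $\alpha$, the Markov property of $Z$ gives $\mathbb E\phi(Z_T,Y^\alpha_T,T)=\mathbb E\psi_\theta(\Xi,Y^\alpha_T)$. By Itô's formula,
$$\mathbb E\psi_\theta(\Xi,Y_T^\alpha)=\mathbb E\phi(Z_{\tau_0},W_{\tau_0},\tau_0)+\mathbb E\int_{\tau_0}^T\big(\alpha u_\theta-\tfrac12u_\theta^2\big)d\tau, \tag{13}$$
with $u_\theta$ evaluated along $(Z,Y^\alpha)$. Completing the square shows that the feedback control $\alpha=u_\theta$ is optimal, and that $V(\theta)=\mathbb E\phi(Z_{\tau_0},W_{\tau_0},\tau_0)$.

Now condition on the whole path $Z$. Take as reference the law under which $Y$ is a Brownian motion and $A\sim\kappa(\cdot\mid\Xi)$ is independent of it. The density of $Q$ is $e^{AY_T-TA^2/2}$. Girsanov's theorem and the definition of $\pi_{\theta'}$ then give
$$\log\frac{dP_{\theta'}}{dQ}=\int_{\tau_0}^Tu_{\theta'}\,dY-\tfrac12\int_{\tau_0}^Tu_{\theta'}^2\,d\tau-\theta'(\Xi,A)-\psi_{\theta'}(\Xi,Y_T).$$
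Apply (13) to $\theta'$, with the feedback control $u_\theta$. It shows that the $P_\theta$-mean of this expression is $-V(\theta')-\langle\theta',\nu_\theta\rangle$. Taking $\theta'=\theta$ gives (8), and subtracting gives (9). ∎

### A.4 Proof of Lemma A.2

**Case (a).** Let $n$ be the number of values of the $k$-th coordinate. Put $A=F^{-1}(U\mid\Xi)$, so that $(\Xi,A)\sim\mu_k$. Use the control $\alpha_\tau=F^{-1}(U\mid b(Z_\tau,\tau))$. Keeping one term in the sum that defines $\psi_\theta$,
$$\psi_\theta(\Xi,Y^\alpha_T)\ge AY^\alpha_T-\tfrac T2A^2-\theta(\Xi,A)+\log\kappa(\{A\}\mid\Xi).$$
We have $\mathbb E[AW_T]=0$, and the conditional entropy of $A$ is at most $\log n$. Therefore
$$D(\theta)\ge-\tfrac12\tau_0R^2-\tfrac12\int_{\tau_0}^T\mathbb E(A-\alpha_\tau)^2d\tau-\log n .$$
The integral is bounded uniformly in $T$, by (5) and (7a).

**Case (b).** Here the same control can have a cost that diverges with $T$. We instead test $\phi$ against an explicit family of densities.

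*Step 1: the test function.* Put $\chi=\phi-y^2/(2\tau)+\frac12\log\tau$. Since $u_\theta=\partial_y\phi$, equation (12) becomes
$$(\partial_\tau+\mathcal L+\tfrac12\partial_y^2)\chi+(y/\tau)\chi_y+\tfrac12\chi_y^2=0 .$$
Let $\rho_\tau(\cdot\mid w)$ be the density of $\tau A+W_\tau$ when $A\sim\kappa(\cdot\mid w)$ is independent of $W$. Define
$$\bar\chi(z,a,\tau)=\mathbb E\chi(z,\tau a+W_\tau,\tau),\qquad\Gamma(z,w,\tau)=\int_0^1\bar\chi\,\kappa(a\mid w)\,da,$$
$$\Lambda(z,w,\tau)^2=\int\chi_y^2\,\rho_\tau(y\mid w)\,dy .$$
We have $(\partial_\tau+\mathcal L)\bar\chi=\mathbb E[(a-y/\tau)\chi_y-\frac12\chi_y^2]$, evaluated at $y=\tau a+W_\tau$. Integrating in $a$ and using Cauchy–Schwarz gives, for fixed $w$,
$$(\partial_\tau+\mathcal L)\Gamma=\int\chi_y\,\partial_y\rho_\tau\,dy-\tfrac12\Lambda^2\le\Lambda\sqrt{I^*_\tau}-\tfrac12\Lambda^2, \tag{14}$$
where $I^*_\tau=\sup_wI(\rho_\tau(\cdot\mid w))$.

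Let $\partial_w^\beta$ be a derivative of order one or two. Since $F(0\mid w)=0$ and $F(1\mid w)=1$, integration by parts gives $\partial_w^\beta\Gamma=-\int_0^1\partial_a\bar\chi\,\partial_w^\beta F\,da$. Moreover $|\partial_a\bar\chi|\le\tau\mathbb E|\chi_y|$ and $|\partial_w^\beta F|\le C\kappa$. Hence
$$|\partial_w^\beta\Gamma|\le C\tau\Lambda. \tag{15}$$

*Step 2: a differential inequality.* Put $G(z,\tau)=\Gamma(z,z/\tau,\tau)$ and $H(z,\tau)=\tau^{-1}\nabla_w\Gamma(z,z/\tau,\tau)$. The chain rule gives
$$(\partial_\tau+\mathcal L)G=(\partial_\tau+\mathcal L)\Gamma+(b-z/\tau)\cdot H+\operatorname{div}H-\frac{\Delta_w\Gamma}{2\tau^2}.$$
Let $q_\tau$ be the density of $Z_\tau$, and put $\lambda^2=\mathbb E\Lambda(Z_\tau,Z_\tau/\tau,\tau)^2$. For fixed $\tau$, the field $H$ is bounded with bounded first derivatives. Integration by parts and (15) give $|\mathbb E\operatorname{div}H(Z_\tau,\tau)|\le C\lambda\sqrt{I(q_\tau)}$. By Itô's formula, (14) and (15), for almost every $\tau$,
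$$\frac d{d\tau}\mathbb EG(Z_\tau,\tau)\le-\frac{\lambda^2}2+C\lambda\Big(\sqrt{I^*_\tau}+\|b-Z_\tau/\tau\|_{L^2}+\sqrt{I(q_\tau)}+\frac1\tau\Big).$$
Maximizing over $\lambda$ removes all dependence on $\theta$:
$$\frac d{d\tau}\mathbb EG(Z_\tau,\tau)\le C\big(I^*_\tau+\mathbb E|b-Z_\tau/\tau|^2+I(q_\tau)+\tau^{-2}\big). \tag{16}$$

*Step 3: the right side of (16) is integrable on $[\tau_0,\infty)$.* The second term is covered by (7b).

For the third, use the bounded time variable $r=1/\tau_0-1/\tau$. In this time $Z_\tau/\tau$ has unit diffusion coefficient and drift $\tau(b-Z_\tau/\tau)$. Since $dr=d\tau/\tau^2$, its energy is the integral in (7b). Its Fisher information is $\tau^2I(q_\tau)$, so Föllmer's theorem gives $\int I(q_\tau)\,d\tau<\infty$.

For the first term, $I^*_\tau\le1/\tau$ always holds, so assume $\tau\ge1$. Let $\varphi$ be the density of $\mathcal N(0,1/\tau)$, and put $f=\kappa(\cdot\mid w)*\varphi$. Then $I(\rho_\tau(\cdot\mid w))=\tau^{-2}I(f)$. Integration by parts gives
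$$|f'(x)|\le C\big(f(x)+\varphi(x)+\varphi(x-1)\big).$$
Also $f(x)\ge c\int_0^{1/\sqrt\tau}\varphi(x-a)\,da$. Rescaling $x$ by $\sqrt\tau$ yields $\int\varphi^2/f\le C\sqrt\tau$, and the endpoint 1 is symmetric. Thus $I^*_\tau\le C\tau^{-3/2}$.

It follows that $\mathbb EG(Z_T,T)\le\mathbb EG(Z_{\tau_0},\tau_0)+C$. Since $|\partial_y\phi|\le R$, we also have $\mathbb EG(Z_{\tau_0},\tau_0)\le V(\theta)+C$. Therefore
$$\mathbb EG(Z_T,T)\le V(\theta)+C. \tag{17}$$

*Step 4: the terminal value.* Put $A=F^{-1}(U\mid\Xi)$, $A'=F^{-1}(U\mid Z_T/T)$ and $Y'=TA'+W_T$. Since $(U,W)$ is independent of $Z$,
$$\mathbb EG(Z_T,T)=\mathbb E\big[\psi_\theta(\Xi,Y')-Y'^2/(2T)\big]+\tfrac12\log T .$$
Given $(\Xi,Z_T)$, the law of $A$ is $\kappa(\cdot\mid\Xi)$. Apply (4) to the law of $A$ given $(\Xi,Z_T,Y')$, with reference $\kappa(\cdot\mid\Xi)$. This gives
$$\mathbb E\psi_\theta(\Xi,Y')\ge\mathbb E\big[AY'-\tfrac T2A^2\big]-\langle\theta,\mu_k\rangle-\mathrm{MI}(A;Y'\mid\Xi,Z_T),$$
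where MI is mutual information. As $|A'|\le1$, the Gaussian channel bound shows that this information is at most $\frac12\log(1+T)$. Hence
$$\mathbb EG(Z_T,T)\ge-\frac{\mathbb E(Y'-TA)^2}{2T}-\langle\theta,\mu_k\rangle-\tfrac12\log(1+1/T).$$
By (5) and (6), $\mathbb E(Y'-TA)^2=T+T^2\,\mathbb E(A-A')^2\le CT$. Together with (17), this gives $D(\theta)\ge-K$. ∎

### A.5 Proof of Lemma A.3

Work under $P_\theta$, with $\theta$ as in (10). Put $\alpha_\tau=u^T(Z_\tau,Y^T_\tau,\tau)$ for $\tau\ge\tau_0$, and $\alpha_\tau=0$ before $\tau_0$.

**Case (a).** Let $S=\int_0^T\mathbb E(A-\alpha_\tau)^2d\tau$. Since $\mathrm{KL}(\pi_\theta\|\kappa)\ge0$, we have $\mathbb E[\theta+\psi_\theta]\le\mathbb E[AY^T_T-TA^2/2]$. By (8) and (10),
$$K\ge\tfrac12S-\mathbb E[AW_T].$$
For each of the $n$ possible values $a$ of $A$, let
$$\mathcal E_a=\exp\Big(\tfrac12\int_0^T(a-\alpha)\,dW-\tfrac18\int_0^T(a-\alpha)^2d\tau\Big).$$
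Each $\mathcal E_a$ has mean one. By Jensen's inequality,
$$\tfrac12\mathbb E[AW_T]-\tfrac18S=\mathbb E\log\mathcal E_A\le\log\mathbb E\sum_a\mathcal E_a=\log n .$$
Combining the two bounds gives $S\le4K+8\log n$.

By (2) and (3), for $\tau\ge\tau_0$ the variable $\alpha_\tau$ is the conditional mean of $A$ given $(Z,W)$ up to time $\tau$. Hence $\int_{\tau_0}^r\mathbb E(\alpha_r-\alpha_\tau)^2d\tau\le S$ for $\tau_0\le r\le T$. Let $T\to\infty$ and then $r\to\infty$. Fatou's lemma gives (7a).

**Case (b).** Since $\mathrm{KL}(\pi_\theta\|\pi_0)\ge0$, we have $\mathbb E[\theta+\psi_\theta]\le\mathbb E\psi_0$. Since $\kappa$ is bounded, $\psi_0(\xi,y)\le y^2/(2T)-\frac12\log T+C$. Itô's formula gives
$$\mathbb E\frac{(Y^T_T)^2}{2T}=\frac12+\frac12\log\frac T{\tau_0}+\frac12\,\mathbb E\int_{\tau_0}^T\Big[\alpha_\tau^2-(\alpha_\tau-Y^T_\tau/\tau)^2\Big]d\tau .$$
Substituting in (8) and (10) yields $\mathbb E\int_{\tau_0}^T(\alpha_\tau-Y^T_\tau/\tau)^2d\tau\le2K+C$. Fatou's lemma gives (7b). ∎

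## B Other proofs

From here on, $Y$ and $W$ are $d$-dimensional again.

### B.1 Proof of Lemma 3.1

If $\mathcal R=0$, then $m(Y_\tau,\tau)$ is a bounded martingale from every starting point, so it converges. By (1), $Y_\tau/\tau$ has the same limit, which gives Property 1.

Conversely, Property 1 and the Markov property make $m(Y_\tau,\tau)$ a martingale from every starting point. Its continuous drift $\mathcal R$ must then vanish. ∎

### B.2 Proof of Theorem 3.3

For a nonempty set $S$ of coordinates, let $\mu_S$ be uniform on the two points $\pm\mathbf 1_S$. Write $[d]=\{1,\dots,d\}$. A general finitely supported law has atoms $a^1,\dots,a^n$ and positive weights $p_1,\dots,p_n$.

**Part 1.** If there is no root, the graph has two distinct strongly connected components that no arrow enters from outside. Their coordinates solve closed equations driven by independent noises. Their outputs are independent, so $\mu_{[d]}$ is not generated.

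Now let coordinate 1 be a root. The idea is to write the index of the chosen atom into a lower-order term of each trajectory. Define
$$\gamma_i^\ell(\tau)=a_i^\ell(\tau-\tau_0)+\ell\,(\tau^{3/4}-\tau_0^{3/4}).$$
For each $i$ and all large $\tau$, these $n$ curves are at least $\frac12\tau^{3/4}$ apart. Let $\varphi_\ell(y_1,\tau)$ be the density of $\mathcal N(\gamma^\ell_1(\tau),\tau)$, and put
$$m_1=\frac{\sum_\ell p_\ell\varphi_\ell\,\dot\gamma_1^\ell}{\sum_\ell p_\ell\varphi_\ell}.$$
This drift is smooth and bounded. The mixture $\sum_\ell p_\ell\varphi_\ell$ solves its Fokker–Planck equation with the right initial law, so it is the density of $Y_{1,\tau}$.

By Borel–Cantelli, almost surely $Y_{1,\tau}$ is within $\tau^{2/3}$ of one of the curves at all large integer times. Its oscillation over unit intervals is almost surely $O(\log\tau)$, so the curve eventually stops changing. Thus $Y_{1,\tau}=\gamma_1^L(\tau)+o(\tau^{3/4})$ for a random index $L$. The marginals show that $\mathbb P(L=\ell)=p_\ell$.

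Choose a spanning tree directed away from the root. Let $\zeta$ be a smooth function supported in $[-\frac14,\frac14]$ and equal to 1 near 0. For a coordinate $i$ with parent $j$, put
$$m_i=\sum_\ell\dot\gamma_i^\ell(\tau)\,\zeta\big((y_j-\gamma_j^\ell(\tau))/\tau^{3/4}\big).$$
If $Y_{j,\tau}=\gamma_j^L+o(\tau^{3/4})$, then eventually $m_i=\dot\gamma_i^L$, and so $Y_{i,\tau}=\gamma_i^L+o(\tau^{3/4})$. Induction along the tree gives $X=a^L$.

**Part 2.** Suppose there is no hub, and let $m$ be consistent with mask $N$. Extend the martingale $m(Y_\tau,\tau)$ to $\tau<\tau_0$ as $\mathbb E[m(W_{\tau_0},\tau_0)\mid W_\tau]$. This is a smooth function of $W_\tau$ with the same mask. Itô's formula gives
$$X=\mathbb EX+\int_0^\infty J_\tau\,dW_\tau,\qquad (J_\tau)_{ij}=0\ \text{ for } j\notin N(i).$$
Each column of $J$ has at most $d-1$ nonzero entries. By Cauchy–Schwarz,
$$\operatorname{Var}\sum_iX_i=\mathbb E\int_0^\infty\sum_j\Big(\sum_iJ_{ij}\Big)^2d\tau\le(d-1)\sum_i\operatorname{Var}X_i .$$
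This inequality passes to 2-Wasserstein limits, and $\mu_{[d]}$ violates it.

Now let coordinate 1 be a hub. Perturb the atoms slightly so that their first coordinates are distinct. Then $a_i^\ell=f_i(a_1^\ell)$ for some bounded Borel functions $f_i$. Take $m_1$ from Theorem 3.2 in dimension one. For $i>1$, put $m_i(y,\tau)=\mathbb E[f_i(X_1)\mid Y_{1,\tau}=y_1]$. This denoiser is smooth, has mask $N$, and satisfies $\mathcal R=0$. Its output has $X_i=f_i(X_1)$, so it generates the perturbed law.

**Part 3.** Sufficiency is Theorem 3.2(a).

For necessity, let a consistent $m$ with mask $N$ generate $\mu_S$. By Lemma 3.1, $m(Y_\tau,\tau)$ is almost surely a multiple of $\mathbf 1_S$. The drift is bounded, so $Y_\tau$ has full support. By continuity, $m=f\mathbf 1_S$ everywhere for a scalar function $f$. This function depends only on $\tau$ and the coordinates in $\bigcap_{i\in S}N(i)$.

Suppose that this intersection misses $S$. Then $J_m\,m=0$, so $\partial_\tau f+\frac12\Delta f=0$. The heat kernel gradient estimate gives $|\nabla f(\cdot,\tau)|\le\sup|f|/\sqrt{T-\tau}$ for every $T>\tau$. Hence $f$ is constant and $X$ is deterministic, a contradiction. We have shown that
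$$S\cap\bigcap_{i\in S}N(i)\ne\emptyset\quad\text{for every nonempty }S. \tag{18}$$
Apply (18) to $[d]$, label the resulting coordinate 1, remove it, and repeat. This produces a causal order.

**Part 4.** A conservative score makes $J_m$ symmetric. If $j\notin N(i)$, then $\partial_jm_i=\partial_im_j=0$. The argument of Part 3 shows that $\mu_{\{i,j\}}$ is not generated.

For the full mask, take the optimal denoiser of the law with weights proportional to $e^{c_\ell}$ on the atoms $a^\ell$. It is consistent and conservative, and from any starting point it samples the corresponding posterior. Choose $c$ to minimize
$$\mathbb E\log\sum_\ell e^{c_\ell+a^\ell\cdot W_{\tau_0}-\tau_0|a^\ell|^2/2}-\sum_\ell p_\ell c_\ell .$$
This function is unchanged when a constant is added to every $c_\ell$, and it is at least $\max_\ell c_\ell-\sum_\ell p_\ell c_\ell-C$. So a minimizer exists. The first-order condition says that the output weights are $p_\ell$. ∎

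### B.3 Proof of Theorem 3.4

**Part 1.** Let $D_i=\int_{\tau_0}^\infty\mathcal R_i(Y_\tau,\tau)\,d\tau$, so that $\|D_i\|_{L^2}\le\varepsilon_i$. The process $m_i(Y_\tau,\tau)-\int_{\tau_0}^\tau\mathcal R_i\,dr$ is a local martingale dominated in $L^2$. It therefore converges, and so does $m_i(Y_\tau,\tau)$. By (1), the limit of the latter is $X_i$.

The martingales for $i$ and $j$ have independent initial values, and their bracket is $\int\nabla m_i\cdot\nabla m_j\,d\tau=0$. Hence $\operatorname{Cov}(X_i-D_i,X_j-D_j)=0$. Expanding and applying Cauchy–Schwarz gives the bound.

**Part 2.** In reversed time, $\mathcal R=0$ is a parabolic system with an analytic nonlinearity. Its classical solutions are smooth, and real analytic in the space variables (Friedman, 1958).

Let $\mathcal D\subseteq\{-r,\dots,r\}^2$ be the set of offsets $v$ with $\partial_vm_0\not\equiv0$. Suppose that $\mathcal D$ has a nonzero element, and choose $v\in\mathcal D$ of largest Euclidean norm. Since $3r<n$, the offset $2v$ is not congruent to an element of $\mathcal D$. So $m_0$ does not read pixel $2v$. Differentiating $\mathcal R_0=0$ in that pixel gives
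$$\sum_w\partial_wm_0\;\partial_{2v}m_w=0 .$$

By shift equivariance, a nonzero term needs $w,w'\in\mathcal D$ with $w+w'\equiv2v$. Since $4r<n$, this is an equality in $\mathbb Z^2$, and maximality forces $w=w'=v$. Thus $\partial_vm_0\cdot\partial_{2v}m_v\equiv0$.

At some time $\tau>\tau_0$ the first factor is a nonzero analytic function of $y$. The second factor is the first composed with a shift, so it is also nonzero and analytic. Their product cannot vanish identically, a contradiction.

Therefore $m_i=f(y_i,\tau)$ for a single function $f$, and the coordinates of (1) are i.i.d. ∎
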